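\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\smH}{\dot{\mathcal{H}}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\sfhow}{\mathsf{sfhow}}
\newcommand{\cqneg}{\texttt{CQ}^{\neg}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\prv}{\mathsf{prev}}

\title{Conjunctive Queries with Negation:\\ A Short Proof of Constant-Delay Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the enumeration of conjunctive queries with negation ($\cqneg$). Frisk and Koutris proved that, on a RAM with constant-time hash tables, the answers of a fixed, safe, full $\cqneg$ query on an input $I$ can be enumerated with constant delay after $O(|I|^{\sfhow})$ preprocessing time, where $\sfhow$ is the fractional signed hyperorder width of the query. We give a short proof of the same theorem. It rests on one observation: adding a negative atom removes from the feasible values of a variable only values that occur in that atom. Hence each list of feasible values is either cheap to build directly, or obtained by a few deletions from the list for a query with one negative atom fewer. The proof creates no new atoms and merges no skip links, and the only result it quotes is the AGM bound.
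\end{abstract}

\section{Introduction}

Conjunctive Queries with Negation ($\cqneg$) combine joins with antijoins. A full query in this class is written
\begin{equation}\label{eq:query}
Q(x_1,\dots,x_n) \leftarrow \bigwedge_{K\in\mE^+} R_K(\bx_K) \wedge \bigwedge_{K\in\mE^-} \neg R_K(\bx_K),
\end{equation}
and its structure is recorded by the \emph{signed hypergraph} $\smH=([n],\mE^+,\mE^-)$. We are interested in how long an input $I$ must be preprocessed before the answers $Q(I)$ can be listed with constant delay.

Without negation, linear time suffices for full acyclic queries~\cite{BDG}. Worst-case optimal joins~\cite{NPRR,NRR} extend this to all full queries, with the fractional hypertree width as the exponent. With negation, Zhao et al.~\cite{ZFOK} obtained linear preprocessing for the free-connex signed-acyclic queries of Brault-Baron~\cite{BB}. Capelli et al.~\cite{CI,CCIS} introduced the \emph{fractional signed hyperorder width} ($\sfhow$), and obtained polylogarithmic delay for full queries after preprocessing with this exponent.

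Frisk and Koutris~\cite[Theorem~4.1]{FK} then achieved constant delay with preprocessing time $O(|I|^{\sfhow(\smH)})$. To our knowledge, theirs is the only proof of this theorem so far. It has two substantial parts. First, blocked values are bypassed by labeled \emph{skip links}. Links caused by different atoms must be extended and merged, and two inductive lemmas describe which links result. Second, eliminating a variable produces a new query, with a new negative atom for each non-empty set of negative atoms containing that variable. Further inductions show that this reduction is correct, and that joins over the new atoms are bounded in terms of the original ones.

\subsection{Our Contributions}

This suggests the following question:
\begin{quote}
\emph{Can the same bound be proved without merging skip links and without creating new atoms?}
\end{quote}
We show that it can, for the same queries (fixed, safe and full) and in the same model (a RAM with constant-time hash tables).

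Suppose that some variables are assigned, and that we want the list of values of the next variable $x$ that lead to an answer. As a worst-case optimal join would, we pick the atom $K$ containing $x$ that has the fewest values of $x$ consistent with the assignment. We do so \emph{regardless of its sign}. If $K$ is positive, the list is a subset of these values. If $K$ is negative, the list can differ only on these values from the list for the query without $K$. In the second case we take a constant-time, copy-on-write copy of that list. In both cases we test the few values of $K$ and delete those that fail. The work is thus proportional to the smallest degree, and the smallest degrees sum to at most the AGM bound.

We run this recurrence (Lemma~\ref{lem:build}) over subproblems of the kind cached by the DPLL algorithm of Capelli et al.~\cite{CCIS}. Section~\ref{sec:related} gives the origin of each ingredient.

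\section{Preliminaries}\label{sec:prelim}

\paragraph{Queries.}
We fix a query of the form~\eqref{eq:query} with $n\ge1$. We identify the variable $x_i$ with $i$ and an atom with its hyperedge, keeping atoms with equal hyperedges distinct. As in~\cite{FK}, the query is \emph{safe}: each variable lies in a positive atom. The input has $|I|\geq 1$ tuples in total.

\paragraph{Tuples.}
Let $u$ be a tuple over $U\subseteq[n]$. We write $u|_X$ for its restriction to $X\subseteq U$, and $u\cdot v$ for its concatenation with a tuple over other variables. We say that
\begin{itemize}
\item $u$ \emph{matches} an atom $K$, of either sign, if some tuple of $R_K$ agrees with $u$ on $K\cap U$;
\item $u$ \emph{violates} a positive atom $K$ if it does not match $K$, and it \emph{violates} a negative atom $K$ if $K\subseteq U$ and $u$ matches $K$.
\end{itemize}
Both properties depend only on $u|_{K\cap U}$. \emph{Matching is inherited by restrictions, and violating is inherited by extensions.} The answers $Q(I)$ are the tuples over $[n]$ that violate no atom. For $i\in K\setminus U$, let
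\[
R_K[u,i] := \{a \mid u\cdot a \text{ matches } K\},
\]
where $u\cdot a$ assigns the value $a$ to $i$. This set is non-empty when $u$ matches $K$.

\paragraph{Enumeration Complexity.}
After preprocessing, an enumeration algorithm must output each answer exactly once. It has \emph{constant delay} if it takes $O(1)$ steps before the first output, between outputs, and after the last output.

\paragraph{Model of Computation.}
Following~\cite{FK}, we use a RAM with $O(\log|I|)$-bit words, let constants depend on the query, and charge constant time per hash table operation. We begin by indexing every projection of every $R_K$ on every subset of its variables, in time $O(|I|)$. From then on, constant time suffices to test whether a tuple matches or violates an atom, and to obtain the size of $R_K[u,i]$ and a pointer to its elements.

\section{Variable Orders, Widths, and Joins}\label{sec:width}

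In this section we recall the width measure and state two standard facts, in which signs play no role. Both are proved in Appendix~\ref{app:proofs}.

\subsection{The Width Measure}

For $S\subseteq\mE^-$, let $\mH^S=([n],\mE^+\cup S)$. To \emph{eliminate} a vertex $i$ from a hypergraph, take the union $B$ of the hyperedges containing $i$, and replace these hyperedges by $B\setminus\{i\}$. When the vertices of $\mH^S$ are eliminated in an order $\sigma$, the set $B$ formed for $i$ is its \emph{bag} $\chi^S_\sigma(i)$. For $X\subseteq[n]$, let $\rho^*_{\mH^S}(X)$ be the least total weight of a non-negative weighting of $\mE^+\cup S$ in which the hyperedges through each vertex of $X$ have total weight at least $1$. This quantity is monotone in $X$.

\begin{definition}[\cite{CI,CCIS}, in the form used in~\cite{FK}]
The fractional signed hyperorder width is
\[
\sfhow(\smH) := \min_\sigma\ \max_{S\subseteq\mE^-}\ \max_{i\in[n]}\ \rho^*_{\mH^S}\bigl(\chi^S_\sigma(i)\bigr).
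\]
\end{definition}

We write $w:=\sfhow(\smH)\ge1$, and number the variables so that $\sigma=(n,n-1,\dots,1)$ attains the minimum. Values will be assigned in the opposite order $1,\dots,n$.

Two vertices are \emph{adjacent} in $\mH^S$ if they share a hyperedge. Connectedness and components of a set $C\subseteq[n]$ refer to the subgraph that $C$ induces in this adjacency graph. The \emph{boundary} $\partial_S C$ consists of the vertices outside $C$ that are adjacent to a vertex of $C$.

\begin{lemma}[cf.~\cite{RTL}]\label{lem:bag}
Let $C\neq\emptyset$ be connected in $\mH^S$, let $i=\min C$, and suppose that $\partial_S C\subseteq[i-1]$. Then $\partial_S C\cup\{i\}\subseteq\chi^S_\sigma(i)$, and hence $\rho^*_{\mH^S}(\partial_S C\cup\{i\})\le w$.
\end{lemma}

\subsection{One Step of a Worst-Case Optimal Join}

Let $J_S(U)$ be the set of tuples over $U$ that match every atom of $\mE^+\cup S$. For $u\in J_S(U)$ and $i\notin U$, define the \emph{smallest degree}
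\[
d_S(u,i) := \min\bigl\{\,|R_K[u,i]| \;:\; i\in K\in\mE^+\cup S\,\bigr\}.
\]
It is well defined by safety, and it is at least $1$.

\begin{lemma}[cf.~\cite{NRR,FK}]\label{lem:join}
If $i\notin U$ and $\rho^*_{\mH^S}(U\cup\{i\})\le w$, then
$\sum_{u\in J_S(U)} d_S(u,i)\le |I|^w$,
and $J_S(U)$ can be computed in time $O(|I|^w)$.
\end{lemma}

\section{Enumerating Conjunctive Queries with Negation}

This section proves the theorem of Frisk and Koutris, in the model of Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $Q$ be a fixed, safe, full $\cqneg$ query with signed hypergraph $\smH$. For every input $I$, the answers $Q(I)$ can be enumerated with constant delay after $O(|I|^{\sfhow(\smH)})$ preprocessing time.
\end{theorem}

\subsection{Enumerating via Subproblems}

A subproblem specifies the negative atoms in force, the variables still to be assigned, and the values already chosen.

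\begin{definition}[Subproblem]
A \emph{subproblem} is a triple $(S,C,u)$ with $S\subseteq\mE^-$ and $C\subseteq[n]$, where $u$ is a tuple over a set $U\supseteq\partial_S C$, and every element of $U$ is smaller than every element of $C$. Its \emph{size} is $|S|+|C|$. A \emph{solution} is a tuple $v$ over $C$ such that $u\cdot v$ violates no atom of $\mE^+\cup S$. The subproblem is \emph{basic} if $C$ is non-empty and connected in $\mH^S$, and $u\in J_S(\partial_S C)$.
\end{definition}

Let $L(S,C,u)$ be the set of values that the solutions give to the variable $\min C$. If $C=\emptyset$, let it be the set of solutions itself, which is $\{()\}$ or $\emptyset$. In both cases, $L(S,C,u)$ is empty exactly when there is no solution.

Algorithm~\ref{alg:main} stores $L(P)$ as a list $\DD[P]$ for every basic subproblem $P$. From these lists, a procedure \textproc{Lookup} finds $L(P)$ for an arbitrary subproblem $P$. Enumeration is then a depth-first search.

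\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
\small
\begin{algorithmic}[1]
\For{each basic subproblem $P$, in order of increasing size} \Comment{Preprocessing}
  \State $\DD[P]\gets\textproc{Build}(P)$
\EndFor
\State $\textproc{Enumerate}(1,())$ \Comment{Enumeration}
\Statex
\Procedure{Enumerate}{$i,t$} \Comment{$t$ is a tuple over $[i-1]$}
  \If{$i=n+1$} output $t$
  \Else
    \For{$a\in\textproc{Lookup}(\mE^-,\{i,\dots,n\},t)$} $\textproc{Enumerate}(i+1,t\cdot a)$
    \EndFor
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{A List That Can Be Copied in Constant Time}\label{sec:lists}

We represent a set of values as a circular doubly linked list with a sentinel, and keep its pointers $\prv(a)$ and $\nxt(a)$ in a hash table. A pointer that was never written reads as $\mathsf{null}$. To delete $a$, we do nothing if $\nxt(a)=\mathsf{null}$, and otherwise perform
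\[
\nxt(\prv(a))\gets\nxt(a),\qquad \prv(\nxt(a))\gets\prv(a),\qquad \nxt(a)\gets\mathsf{null}.
\]

Let $\mL$ be a list that will not be modified again. The operation $\textproc{Copy}(\mL)$ creates, in constant time, an empty table together with a reference to $\mL$. Writes to the copy go to the new table. A read tries the new table first and, if the key is absent, is passed on to $\mL$. The result behaves exactly like a full copy, and $\mL$ is unaffected.

A newly built list has \emph{depth} $0$, and a copy is one level deeper than its original. A read at depth $h$ probes at most $h+1$ tables. On lists of bounded depth, we can therefore delete a value, test emptiness, and move to the first or next value in constant time.

\subsection{Building the Lists}

Algorithm~\ref{alg:build} gives the two remaining procedures. \textproc{Lookup} discards the negative atoms that $u$ does not match, and splits what remains into independent parts. It returns a list by reference and modifies nothing. \textproc{Build} carries out the recurrence described in the introduction.

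\begin{algorithm}[ht]
\caption{Finding and Building Lists}\label{alg:build}
\small
\begin{algorithmic}[1]
\Procedure{Lookup}{$S,C,u$} \Comment{Any subproblem}
  \If{$u$ violates an atom of $\mE^+\cup S$} \Return the empty list \EndIf
  \If{$C=\emptyset$} \Return the list $\{()\}$ \EndIf
  \State $S'\gets\{K\in S\mid u\text{ matches }K\}$
  \State $C_1,\dots,C_r\gets$ the components of $C$ in $\mH^{S'}$, with $\min C\in C_1$
  \State $P_j\gets(S',C_j,u_j)$, where $u_j=u|_{\partial_{S'}C_j}$, for $j=1,\dots,r$
  \If{some $\DD[P_j]$ is empty} \Return the empty list \EndIf
  \State \Return $\DD[P_1]$
\EndProcedure
\Statex
\Procedure{Build}{$S,C,u$} \Comment{A basic subproblem}
  \State $i\gets\min C$
  \State $K\gets$ an atom of $\mE^+\cup S$ containing $i$ that minimizes $|R_K[u,i]|$
  \If{$K$ is positive} $\mL\gets$ a new list holding $R_K[u,i]$
  \Else{} $\mL\gets\textproc{Copy}(\textproc{Lookup}(S\setminus\{K\},C,u))$
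  \EndIf
  \For{$a\in R_K[u,i]$}
    \If{$\textproc{Lookup}(S,C\setminus\{i\},u\cdot a)$ is empty} delete $a$ from $\mL$ \EndIf
  \EndFor
  \State \Return $\mL$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{A Worked Example}

For ease of comparison, we take the query and instance of~\cite[Section~4.4]{FK}:
\begin{gather*}
Q(x,y,z)\leftarrow R(x)\wedge T(y,z)\wedge\neg A(x,y)\wedge\neg B(x,z),\\
R=\{a_1,a_2,a_3\},\qquad T=\{b_1c_1,\,b_2c_1,\,b_3c_2\},\\
A=\{a_1b_1,\,a_1b_2,\,a_2b_2,\,a_3b_2\},\qquad B=\{a_2c_1,\,a_3c_1,\,a_2c_2\}.
\end{gather*}
Values are assigned in the order $z,y,x$. The table shows some of the calls to \textproc{Build}, with ties broken in favor of positive atoms.

\begin{center}\small
\begin{tabular}{rlllllll}
\toprule
 & $S$ & $C$ & $u$ & $K$ & initial list & values tested & result\\
\midrule
1 & $\emptyset$ & $x$ & $()$ & $R$ & new & $a_1,a_2,a_3$ & $a_1,a_2,a_3$\\
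2 & $A$ & $x$ & $b_2$ & $R$ & new & $a_1,a_2,a_3$ & empty\\
3 & $B$ & $x$ & $c_1$ & $B$ & copy of row 1 & $a_2,a_3$ & $a_1$\\
4 & $B$ & $x$ & $c_2$ & $B$ & copy of row 1 & $a_2$ & $a_1,a_3$\\
5 & $A,B$ & $x$ & $b_1c_1$ & $A$ & copy of row 3 & $a_1$ & empty\\
6 & $A,B$ & $x$ & $b_2c_1$ & $B$ & copy of row 2 & $a_2,a_3$ & empty\\
7 & $A,B$ & $y,x$ & $c_1$ & $T$ & new & $b_1,b_2$ & empty\\
8 & $A,B$ & $y,x$ & $c_2$ & $T$ & new & $b_3$ & $b_3$\\
9 & $A,B$ & $z,y,x$ & $()$ & $T$ & new & $c_1,c_2$ & $c_2$\\
\bottomrule
\end{tabular}
\end{center}

Rows 5 and 6 show that the data decide which negative atom is applied last. The enumeration reads $c_2$ from row 9 and $b_3$ from row 8. Since $b_3$ does not match $A$, the next lookup discards $A$ and returns row 4. The answers are $a_1b_3c_2$ and $a_3b_3c_2$.

\subsection{Algorithm Analysis}

We prove one lemma for each procedure of Algorithm~\ref{alg:build}, and then deduce the theorem. Say that $\DD$ is \emph{correct up to size $s$} if $\DD[P]$ holds $L(P)$ for every basic subproblem $P$ of size at most $s$.

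\begin{lemma}\label{lem:lookup}
Let $(S,C,u)$ be a subproblem of size $s$. If $\DD$ is correct up to size $s$, then $\textproc{Lookup}(S,C,u)$ returns $L(S,C,u)$.
\end{lemma}
\begin{proof}
The first two return statements are correct by definition, so assume that $u$ violates no atom of $\mE^+\cup S$ and that $C\ne\emptyset$. Since $C_j$ is a component of $C$, its boundary avoids $C$. Hence $\partial_{S'}C_j\subseteq\partial_S C$, and $u_j$ is well defined. The tuple $u$ matches every atom of $\mE^+\cup S'$, and so does its restriction $u_j$. Thus each $P_j$ is a basic subproblem of size at most $s$.

It now suffices to show that a tuple $v$ over $C$ solves $(S,C,u)$ if and only if $v_j:=v|_{C_j}$ solves $P_j$ for every $j$. If some $u_j\cdot v_j$ violates an atom of $\mE^+\cup S'$, then so does its extension $u\cdot v$. Conversely, suppose that $u\cdot v$ violates $K\in\mE^+\cup S$. If $K$ is negative, then $u\cdot v$ matches $K$, and hence so does $u$. Therefore $K\in\mE^+\cup S'$ in either case. Since $u$ does not violate $K$, the atom $K$ meets some $C_j$. Then $K\subseteq C_j\cup\partial_{S'}C_j$, so $u_j\cdot v_j$ violates $K$.
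\end{proof}

\begin{lemma}\label{lem:build}
Let $(S,C,u)$ be a basic subproblem of size $s$. If $\DD$ is correct up to size $s-1$, then $\textproc{Build}(S,C,u)$ returns $L(S,C,u)$.
\end{lemma}
\begin{proof}
We have $\partial_{S\setminus\{K\}}C\subseteq\partial_S C$ and $\partial_S(C\setminus\{i\})\subseteq\partial_S C\cup\{i\}$. So every call to \textproc{Lookup} is made on a subproblem of size $s-1$, and is answered correctly by Lemma~\ref{lem:lookup}.

Write $L=L(S,C,u)$ and $V=R_K[u,i]$, and let $L_0$ be the initial content of $\mL$. We claim that
\begin{equation}\label{eq:key}
L\ \subseteq\ L_0\ \subseteq\ L\cup V.
\end{equation}
If $K$ is positive, then $L_0=V$, and $L\subseteq V$ because $u\cdot v$ matches $K$ for every solution $v$. If $K$ is negative, then $L_0=L(S\setminus\{K\},C,u)$, which contains $L$. Take $a\in L_0\setminus V$, and a solution $v$ of $(S\setminus\{K\},C,u)$ that gives $i$ the value $a$. Since $u\cdot a$ does not match $K$, neither does $u\cdot v$. So $v$ also solves $(S,C,u)$, and $a\in L$. This proves~\eqref{eq:key}.

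By definition, $a\in L$ if and only if $(S,C\setminus\{i\},u\cdot a)$ has a solution. The loop therefore leaves $L_0\setminus(V\setminus L)$, which equals $L$ by~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Correctness.}
No basic subproblem has size $0$, so Lemma~\ref{lem:build} and induction on the size show that all stored lists are correct. By Lemma~\ref{lem:lookup}, the loop of $\textproc{Enumerate}(i,t)$ ranges over exactly those $a$ for which $t\cdot a$ is a prefix of an answer. Hence the algorithm traverses the trie of $Q(I)$ and outputs each answer once.

\smallskip\noindent\textbf{Preprocessing Time.}
Stored lists are never modified. The list $\DD[S,C,u]$ is a new list, a copy of the empty list (only if $S\ne\emptyset$), or a copy of a list stored for a proper subset of $S$. By induction, its depth is at most $|S|$. Thus deletions, list steps and calls to \textproc{Lookup} take constant time, and $\textproc{Build}(S,C,u)$ takes time $O(d_S(u,\min C))$.

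There are constantly many pairs $(S,C)$ such that $C\neq\emptyset$ is connected in $\mH^S$ and $\partial_S C\subseteq[\min C-1]$. The basic subproblems are the triples $(S,C,u)$ formed by such a pair and a tuple $u\in J_S(\partial_S C)$. For each pair, Lemma~\ref{lem:bag} allows us to apply Lemma~\ref{lem:join} with $U=\partial_S C$ and $i=\min C$. So we can compute all the tuples $u$, and build all their lists, in time $O(|I|^w)$.

\smallskip\noindent\textbf{Constant Delay.}
If $Q(I)=\emptyset$, the first list is empty and the enumeration stops at once. Otherwise, every leaf of the trie is an answer at depth $n$. The search therefore crosses at most $2n$ edges before the first output, between two outputs, and after the last output. Each crossing takes constant time.
\end{proof}

\paragraph{Projections.}
The proof applies to any order $\sigma$, with $w$ replaced by the width of that order. If a query has free variables $1,\dots,f$ with $f\ge1$, so that $\sigma$ eliminates them last, then stopping the search at depth $f$ enumerates its answers. This recovers the extension to projections noted in~\cite{FK}.

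\section{Related Work}\label{sec:related}

\paragraph{Skip Links.}
The closest work is that of Frisk and Koutris~\cite{FK}. They also treat sets of negative atoms in order of increasing size, scan a negative atom of smallest degree, and reuse the links built for smaller sets. We owe this use of the smallest degree to them. Their links account for the values blocked at the current variable, and dead ends at other variables are reported through new atoms. The inclusions~\eqref{eq:key} instead concern values that extend to a complete solution. They cover both kinds of failure at once, which is why the original atoms suffice. Pointers that jump over forbidden values appeared earlier in the enumeration of first-order queries on sparse structures~\cite{KS,DSS}.

\paragraph{Layered Lists.}
Zhao et al.~\cite{ZFOK} delete values from a doubly linked list by overriding its pointers in layers. Their layers follow a chain of nested negative hyperedges, which signed-acyclicity provides. Ours are ordered by degree, separately for each subproblem, so no nesting is needed. Copy-on-write itself is folklore, and is an elementary form of persistence~\cite{DSST}.

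\paragraph{DPLL for $\cqneg$.}
The exhaustive DPLL algorithm of Capelli et al.~\cite{CI,CCIS} discards negative atoms that are inconsistent with the current assignment, splits the query into connected components, and caches the resulting subproblems. They bound its cost by the width of the variable order. Our basic subproblems and the procedure \textproc{Lookup} adapt these ideas, which they use for direct access in polylogarithmic time.

\paragraph{Joins and Elimination Orders.}
Lemma~\ref{lem:bag} is the easy direction of the path characterization of fill-in edges by Rose, Tarjan and Lueker~\cite{RTL}. Lemma~\ref{lem:join} is the analysis of Generic Join~\cite{NPRR,NRR}. The renaming argument by which we derive it from the AGM bound comes from~\cite[Appendix~B]{FK}.

\section{Conclusion}

We have reproved that fixed, safe, full $\cqneg$ queries admit constant-delay enumeration after $O(|I|^{\sfhow})$ preprocessing time, using one recurrence on lists of feasible values. The argument uses a single variable order. For cycle queries with a negative edge, Frisk and Koutris~\cite{FK} reach the exponent $3/2$ by combining two orders. It would be interesting to know whether the recurrence helps to extend such improvements to other queries.

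\appendix
\section{Proofs for Section~\ref{sec:width}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bag}]
Eliminating a vertex preserves all adjacencies among the other vertices, and makes its neighbors pairwise adjacent. Let $j\in\partial_S C$. Since $C$ is connected, $\mH^S$ has a simple path from $i$ to $j$ whose inner vertices lie in $C\setminus\{i\}$. These vertices are eliminated before $i$, and each such elimination shortcuts the path. The vertex $j<i$ is eliminated after $i$. So $j$ is adjacent to $i$ when $i$ is eliminated, that is, $j\in\chi^S_\sigma(i)$. Finally, $i$ lies in a hyperedge by safety, and remains in one until it is eliminated, so $i\in\chi^S_\sigma(i)$.
\end{proof}

The next proof uses the \emph{AGM bound}~\cite{GM,AGM} in the following form. Let $\mH$ be a hypergraph whose hyperedges cover a set $X$, and let $M\ge1$. If each hyperedge $K$ carries a relation over $K\cap X$ with at most $M$ tuples, then the join of these relations has at most $M^{\rho^*_{\mH}(X)}$ tuples.

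\begin{proof}[Proof of Lemma~\ref{lem:join}]
Let $X=U\cup\{i\}$. For $K\in\mE^+\cup S$, define a relation over $K\cap X$ by
\[
R'_K:=\begin{cases}
\pi_{K\cap U}R_K & \text{if } i\notin K,\\[2pt]
\bigl\{\,t\cdot k \;:\; t\in\pi_{K\cap U}R_K,\ k\in\{1,\dots,|R_K[t,i]|\}\,\bigr\} & \text{if } i\in K.
\end{cases}
\]
Then $|R'_K|=|\pi_{K\cap X}R_K|\le|I|$. The join of these relations consists of the tuples $u\cdot k$ with $u\in J_S(U)$ and $k\in\{1,\dots,d_S(u,i)\}$. Its size is therefore $\sum_{u\in J_S(U)} d_S(u,i)$, which is at most $|I|^w$ by the AGM bound.

We compute $J_S(U)$ one variable at a time. The set $J_S(\emptyset)\subseteq\{()\}$ is found in constant time. Suppose that we have $J_S(U')$ for some $U'\subsetneq U$, and let $j\in U\setminus U'$. For each $u\in J_S(U')$, scan a smallest set $R_K[u,j]$ with $j\in K\in\mE^+\cup S$, and keep the tuples $u\cdot a$ that match every atom of $\mE^+\cup S$. Since matching is inherited by restrictions, this produces all of $J_S(U'\cup\{j\})$. The time spent is $O(\sum_{u\in J_S(U')} d_S(u,j))$. As $U'\cup\{j\}\subseteq X$, the inequality just proved applies to $U'$ and $j$, and bounds this time by $O(|I|^w)$.
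\end{proof}

\end{document}
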